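# Randomized algorithms need $n^{3/10-o(1)}$ primal-dual Newton systems for monotone weighted linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the parabolic target space, every strictly feasible point of a monotone weighted Linear Complementarity Problem is the center of some target. A good target strategy could therefore avoid any badly shaped central path. We prove a limit on what all such strategies can gain. We consider algorithms that access the $n\times n$ matrix $M$ only by solving primal-dual Newton systems, with arbitrary nonnegative diagonal coefficients and arbitrary right-hand sides. The solutions are exact, and randomization and all other computations are free. For all large $n$, such an algorithm needs more than $n^{3/10}/(25\ln^2 n)$ systems in the worst case to halve the duality gap, even from a perfectly centered point. The hard matrices are positive definite and nonsymmetric. Systems containing $M^\top$ are outside the model, and the bound is not claimed for Linear Programming.

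**Keywords** Interior-point algorithm · Parabolic target space · Monotone weighted linear complementarity problems · Randomized algorithms · Lower complexity bounds

**Mathematics Subject Classification** 90C51 · 90C33 · 68Q17

## 1 Introduction

The subject of this paper is the cost of solving the *weighted Linear Complementarity Problem*

$$-Mu+v=q,\qquad u,v\ge 0,\qquad uv=p, \tag{WLCP}$$

with data $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $p\in\mathbb R^n_+$. The problem is *monotone* if $x^\top Mx\ge0$ for all $x$. The case $p=0$ is the Linear Complementarity Problem (LCP), and the weighted form is due to Potra [17].

Kojima, Mizuno and Yoshise [9] showed that an interior-point algorithm (IPA) halves the duality gap $u^\top v$ of a well centered point with $O(\sqrt n)$ Newton systems. Target-following methods [8] allow other trajectories than the central path. Nesterov [15] introduced the *parabolic target space* (PTS) for Linear Programming (LP), and E.-Nagy, Illés, Nesterov and Rigó [6, 7] developed it for monotone problems. They proved the $\sqrt n$ bound for the greedy update of the target, and in [6] they proposed the study of other strategies. Lee and Sidford [11] showed that adaptive weights, computed by randomization, reduce the number of systems for LP problems of small rank. This raises a question: can some strategy, perhaps a random one, halve the gap of every monotone problem with polylogarithmically many Newton systems?

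The known lower bounds for IPAs do not answer it. Todd and Ye [20] proved a bound of order $n^{1/3}$ for a class of long-step methods. Deza, Nematollahi and Terlaky [4] forced the central path to make many turns, and Mut and Terlaky [13] obtained the bound $n^{1/2-\epsilon}$ for a predictor-corrector method. Allamigeon, Gaubert and Vandame [1] treated the central paths of all self-concordant barriers. Each of these results prescribes the search directions or the path. Lower bounds for randomized algorithms are known when a matrix is accessed by matrix-vector products [2, 18, 19]. They do not apply when one query solves a whole linear system.

We answer the question in the negative. Theorem 5.3 gives a distribution of monotone problems on which every randomized algorithm needs more than

$$\frac{n^{3/10}}{25\ln^2 n}$$

primal-dual Newton systems to halve the gap, provided that it accesses $M$ only through such systems (Section 2). Nothing is assumed about targets, neighborhoods or step lengths. To the best of our knowledge, this is the first polynomial lower bound for randomized algorithms in this model.

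The result has three limitations. The exponent is smaller than the exponent $1/2$ of the upper bound. The hard problems do not come from LP. The model contains the Newton systems of the PTS algorithms of [7], but not the barrier Hessian systems of [6], which involve $M^\top$.

The hard problem consists of about $n^{3/10}$ layers, each hiding a sparse vector (Section 3). A random orthogonal map sends the absolute value of one hidden vector to the next hidden vector. The gap can be halved only by following this chain to its end. The hidden vectors are almost invisible to weak probes (Section 4), and one Newton system advances along the chain by a bounded number of layers (Section 5).

Several ideas have earlier sources. Chains of hidden random directions were used by Nemirovski [14]. Second moments of likelihood ratios were applied to adaptive queries in [19], and rotation invariance was used to remove adaptivity in [3]. Lemma A.1 is a form of the Hermite correlation computation of [5].

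We use the following notation. Products, quotients and absolute values of vectors are componentwise. The vector of all ones is $\mathbf e$, and $\mathbf e_1$ is the first coordinate vector. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. The projector onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. A *frame* is a matrix with orthonormal columns. All estimates are meant for sufficiently large $n$. A quantity is *negligible* if it is $O(n^{-C})$ for every fixed $C$, uniformly over algorithms and indices. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The probabilistic tools are collected in the Appendix.

## 2 From target strategies to a sequence of Newton systems

### 2.1 Targets and centers

We always take $q=\mathbf e-M\mathbf e$. Then $(u,v)=(\mathbf e,\mathbf e)$ lies on the central path and has duality gap $n$.

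A target in the interior of the PTS is a pair $(w_0,w)$ with $w_0>\|w\|^2$. By [6, Theorem 2.2], its center is the unique strictly feasible pair with

$$uv=w^2+\frac{w_0-\|w\|^2}{n+1}\,\mathbf e .$$

Conversely, every strictly feasible pair is the center of a target [6, (9)]. In particular, the open segment from the starting point to a solution is a trajectory of centers. Thus no instance makes all target trajectories curved. A lower bound for all strategies has to show that a good trajectory is hard to find.

### 2.2 Building the model

A *Newton system* is a system

$$-M\Delta u+\Delta v=0,\qquad a\,\Delta u+b\,\Delta v=h, \tag{1}$$

where $a,b\in\mathbb R^n_+$, $a+b>0$ and $h\in\mathbb R^n$.

**Definition 2.1** A *Newton algorithm* is given $n$, $p$, $q$ and a random seed. It repeatedly chooses $(a,b,h)$ and receives the exact solution set of (1). Finally it outputs a pair $(u,v)$. Each choice, and the output, is an arbitrary measurable function of the information received so far.

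The usual primal-dual system has $a=v$ and $b=u$, and the target enters through $h$. Hence the algorithms of [7, 9] are Newton algorithms. They remain so under any rule that selects targets from the available information. The choice $a=\mathbf e$, $b=0$ gives the product $Mh$. A nonzero right-hand side in the first equation of (1) can be absorbed into $\Delta v$, so infeasible IPAs are covered as well. Every right-hand side counts as one system.

**Definition 2.2** A pair $(u,v)$ *halves the gap* if

$$u,v\ge0,\qquad \|Mu+q-v\|\le1,\qquad u^\top v\le n/2 .$$

## 3 A random layered problem

We fix the parameters

$$L=\Big\lfloor \frac{n^{3/10}}{\ln^2n}\Big\rfloor,\quad \Lambda=25L,\quad m=2\Big\lfloor\frac n{100L^2}\Big\rfloor,\quad W=2m\Lambda,\quad N=LW,$$

$$k=\lfloor L/10\rfloor,\qquad X=L\ln^3n,\qquad \alpha=\tfrac12\sqrt{X/W},\qquad \vartheta=1-\frac1{100L}.$$

Then $n-100L^2\le N\le n$, and

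$$m\asymp n^{2/5}\ln^4n,\qquad W\asymp n^{7/10}\ln^2n,\qquad X\asymp n^{3/10}\ln n,\qquad \alpha^2m=\frac{\ln^3n}{200}. \tag{2}$$

### 3.1 Construction of the matrix

Split the coordinates of $\mathbb R^W$ into $m$ *groups*, each consisting of $\Lambda$ pairs. A random *pattern* $z\in\mathbb R^W$ is drawn as follows. Independently in each group, choose a uniform pair and an independent uniform angle $\varphi$. Put $m^{-1/2}(\cos\varphi,\sin\varphi)$ on this pair and zeros on the rest of the group. Thus

$$\|z\|=1,\qquad \sqrt m\le\|z\|_1\le\sqrt{2m}. \tag{3}$$

Let $z_1$ be a fixed pattern, let $z_2,\dots,z_L$ be independent random patterns, and put $\eta_t=|z_t|$. Given the patterns, draw independent matrices $U_1,\dots,U_{L-1}$, where $U_t$ is uniform among the orthogonal $W\times W$ matrices with

$$U_t\,\eta_t=z_{t+1}. \tag{4}$$

We call $U_t$ the $t$-th *link*.

Split $x\in\mathbb R^n$ into *layers* $x_1,\dots,x_L\in\mathbb R^W$ and a remainder $x_0\in\mathbb R^{n-N}$. Let $\mu(x)$ be the mean of the $N$ coordinates in the layers. Let $P$ be the projector onto $\mathbf e^\perp$ in $\mathbb R^W$. Define $R\in\mathbb R^{n\times n}$ by

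$$(Rx)_0=0,\qquad (Rx)_1=-\vartheta\sqrt N\,\mu(x)\,z_1,\qquad (Rx)_{t+1}=\vartheta\,U_tPx_t\quad(1\le t<L). \tag{5}$$

Since $N\mu(x)^2+\sum_t\|Px_t\|^2\le\|x\|^2$, we have $\|R\|\le\vartheta$. The hard matrix is the Cayley transform

$$M=(I+R)^{-1}(I-R). \tag{6}$$

**Lemma 3.1** *We have $\|M\|\le200L$ and $x^\top Mx\ge\|x\|^2/(200L)$ for all $x$.*

*Proof* The first bound follows from $\|R\|\le\vartheta$. For $\sigma=x+Mx$, equation (6) gives $x-Mx=R\sigma$. Hence $4x^\top Mx\ge(1-\vartheta^2)\|\sigma\|^2$ and $2\|x\|\le(1+\vartheta)\|\sigma\|$. These imply the second bound. □

Next we show that a pair which halves the gap carries information about the end of the chain.

**Lemma 3.2** *Let $(u,v)$ halve the gap, and let $\sigma=u+v$. Then*

$$\eta_{L-1}^\top P\sigma_{L-1}>\tfrac1{15}\|P\sigma_{L-1}\|.$$

*Proof* Put $\zeta=u-v$ and $\mu=\mu(\sigma)\ge0$. By (6),

$$\epsilon:=\zeta-R(\sigma-2\mathbf e)=(I+R)(Mu+q-v).$$

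So $\|\epsilon\|\le2$ and $\sum_{t=1}^L\|\epsilon_t\|\le2\sqrt L$. By (5),

$$\zeta_1=\vartheta(2-\mu)\sqrt N z_1+\epsilon_1,\qquad \zeta_{t+1}=\vartheta U_tP\sigma_t+\epsilon_{t+1}. \tag{7}$$

Since $\|\sigma_t\|^2=\|\zeta_t\|^2+4u_t^\top v_t$, induction on $t$ gives

$$\|\zeta_t\|\le\|\sigma_t\|\le\Big((2-\mu)^2N+4\sum_{i=1}^t u_i^\top v_i\Big)^{1/2}+\sum_{i=1}^t\|\epsilon_i\|. \tag{8}$$

In particular, $\|\zeta\|=O\big((1+\mu)\sqrt{Ln}\big)$. From $\|\sigma-2\mathbf e\|\ge\|\zeta-\epsilon\|$ we get

$$4\mathbf e^\top\sigma-4n=\|\sigma\|^2-\|\sigma-2\mathbf e\|^2\le4u^\top v+4\|\zeta\| .$$

As $\mu N\le\mathbf e^\top\sigma$, it follows that $\mu\le3/2+o(1)$. Now (8) yields $\|\sigma_t\|\le(\sqrt6+o(1))\sqrt N$.

Let $\mu_t$ be the mean of $\sigma_t$. Using $\sigma\ge|\zeta|$, (3), (4) and (7), we obtain

$$\eta_t^\top P\sigma_t\ge z_t^\top\zeta_t-\sqrt{2m}\,\mu_t,\qquad z_{t+1}^\top\zeta_{t+1}\ge\eta_t^\top P\sigma_t-\frac{\|\sigma_t\|}{100L}-\|\epsilon_{t+1}\| .$$

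We add these inequalities along the chain. Since $\sqrt{2m}\sum_t\mu_t=\mu\sqrt N/5$,

$$\eta_{L-1}^\top P\sigma_{L-1}\ge\Big(2-\frac65\mu-\frac{\sqrt6}{100}-o(1)\Big)\sqrt N\ge0.17\sqrt N .$$

Finally, $0.17/\sqrt6>1/15$. □

### 3.2 Newton systems as passes through the layers

A *call* of link $t$ submits an input $x\perp\mathbf e$ and receives the output $U_tx$. A *pass* calls the links $1,\dots,L-1$ in this order. The input of link $1$ is chosen before the pass. For $t\ge2$, the input of link $t$ is an affine function, also chosen before the pass, of the output of link $t-1$.

**Lemma 3.3** *For the matrix (6), the solution set of (1) can be computed from two passes.*

*Proof* In the variables $\sigma=\Delta u+\Delta v$ and $\zeta=\Delta u-\Delta v$, system (1) reads

$$\zeta=R\sigma,\qquad \sigma=\frac{b-a}{a+b}\,\zeta+\frac{2h}{a+b}.$$

Replace $\mu(\sigma)$ in (5) by a parameter $\tau$. The equations then determine $\sigma(\tau)$ and $\zeta(\tau)$ layer by layer, in one pass. Both are affine in $\tau$, so the passes for $\tau=0$ and $\tau=1$ determine them for all $\tau$. The solutions of (1) correspond to the roots of $\mu(\sigma(\tau))=\tau$. □

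From now on we study an arbitrary adaptive strategy that makes $k$ passes. Its *transcript* at a given moment consists of its seed and all inputs and outputs so far. Just before a call, it includes the input of that call.

Let $V_t$ be the span of the inputs that link $t$ has already processed. The *overlap* of link $t$ is $\|P_{V_t}\eta_t\|$. The image of an input is determined by the transcript and by the image of its *new direction* $x$, the normalized component of the input orthogonal to $V_t$.

Given the patterns and the transcript, the links remain independent and uniform subject to (4) and to the observed calls. Therefore $U_tx$ is conditionally uniform on

$$\{y:\ \|y\|=1,\quad y\perp U_tV_t,\quad z_{t+1}^\top y=\eta_t^\top x\}. \tag{9}$$

## 4 Analysis of a single hidden pattern

In Section 5, a link whose overlap stays below $\alpha$ will be simulated from one Gaussian sample. Here we study that sample. In this section, subscripts of $z$ denote coordinates.

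Let $r=k+2$ and $\xi\in\mathbb R^r$. The *$\xi$-sample* of a unit vector $z$ is

$$Y=z\xi^\top+(I-zz^\top)G, \tag{10}$$

where $G$ is an independent standard Gaussian matrix with $r$ columns. In other words, $Y$ is standard Gaussian conditioned on $Y^\top z=\xi$. When $\xi$ is not mentioned, we take $\xi=\sqrt X\mathbf e_1$. We write $\Gamma$ for the standard Gaussian measure and put

$$\Phi(\rho)=(1-\rho^2)^{-r/2}\exp\Big(\frac{\|\xi\|^2\rho}{1+\rho}\Big)=\sum_{j\ge0}\Phi_j\,\rho^j. \tag{11}$$

By Lemma A.1, all $\Phi_j$ are nonnegative, and $\Phi$ gives the second moments of the densities of samples.

### 4.1 The law of the sample

**Lemma 4.1** *Let $\|\xi\|^2\le X$, and let $\rho$ be the scalar product of two independent patterns. Then $\Phi(1/X)\le\exp(2)$, and $\mathbb E[\Phi(|\rho|);\,|\rho|>1/X]$ is negligible. In particular, $\mathbb E\Phi(|\rho|)\le8$. The same holds for unit patterns with $m/2$ groups.*

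*Proof* We give the proof for $m$ groups. Halving $m$ and $W$ changes only constants. We have

$$\rho=\frac1m\sum_{g=1}^mB_g\cos\Delta_g, \tag{12}$$

with independent Bernoulli variables $B_g$ of mean $1/\Lambda$ and uniform angles $\Delta_g$. So $\mathbb E\rho^2=1/W$. By (2), $\min\{W/X,m\}/n^{2/5}\to\infty$. Thus Theorem A.2 gives

$$\Pr(|\rho|\ge s)\le2\exp(-n^{2/5}s)\qquad\text{for }s\ge1/X. \tag{13}$$

For $0\le s\le1/2$ we have $\Phi(s)\le\exp(2Xs)$. This proves the first claim. Together with (13), it shows that the range $1/X<|\rho|\le1/2$ contributes a negligible amount.

Let $x_1,\dots,x_m$ be independent positive variables with $\mathbb Ex_g^{-1/4}\le C$. Since $r/m\le1/4$, the arithmetic-geometric mean inequality and Jensen's inequality give

$$\mathbb E\Big(\frac1m\sum_gx_g\Big)^{-r}\le\prod_g\mathbb E\,x_g^{-r/m}\le C^{4r}. \tag{14}$$

Take $x_g=1-|\cos\Delta_g|$, for which $C$ is an absolute constant. As $\Phi(s)\le\exp(X)(1-s)^{-r/2}$, we get $\mathbb E\Phi(|\rho|)^2\le\exp(3X)$. By the Cauchy–Schwarz inequality and (13), the range $|\rho|>1/2$ also contributes a negligible amount. □

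We now turn a sample into a frame. Apply the Gram–Schmidt process to the columns of $Y$ in the order $2,\dots,r,1$, obtaining $f_2,\dots,f_r,f'$. Let $\ell$ be the length of the first column after orthogonalization. Set

$$\beta=\min\{1,\alpha\ell/\sqrt X\},\qquad f_1=\beta f'+\sqrt{1-\beta^2}\,f_r,\qquad F(Y)=(f_1,\dots,f_{k+1}).$$

Then $F(OY)=OF(Y)$ for every orthogonal matrix $O$.

**Lemma 4.2** *Let $Y$ be the sample of a random pattern $z$.*

*i) The event $\ell\le2\sqrt W$ holds w.o.p. Given this event and $z$, the matrix $F(Y)$ is uniform among the frames with $F^\top z=\alpha\mathbf e_1$.*

*ii) The law of $F(Y)$ has a density $\phi$ with respect to the uniform law on all $W\times(k+1)$ frames, and $\int\phi^2\le1+1/L$.*

*Proof* i) The first column has squared length $X+\chi^2_{W-1}$, which is at most $4W$ w.o.p. We have $f_2,\dots,f_r\perp z$ and $z^\top f'=\sqrt X/\ell$. Hence $F^\top z=\alpha\mathbf e_1$ when $\ell\le2\sqrt W$. The conditional law is invariant under the orthogonal maps fixing $z$, and these act transitively on such frames.

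ii) Let $f$ be the $\Gamma$-density of $Y$. Let $f_0$ be the $\Gamma$-density of the sample of a uniform unit vector, and let $\rho_0$ be a coordinate of such a vector. Since $r<W-1$, we have $\mathbb E\Phi(|\rho_0|)<\infty$. Lemma A.1 gives $\langle f,f_0\rangle=\|f_0\|^2=\mathbb E\Phi(\rho_0)$. Therefore

$$\|f-f_0\|^2_{L^2(\Gamma)}=\sum_j\Phi_j\big(\mathbb E\rho^j-\mathbb E\rho_0^j\big).$$

The odd moments vanish, and the moments of order $0$ and $2$ agree. From (12) and $m^2\ge W$ we get

$$\mathbb E\rho^4\le\frac3{W^2}+\frac3{4m^2W},\qquad \mathbb E\rho^6=O(W^{-3}),$$

while $\mathbb E\rho_0^4=3/(W(W+2))$. By Lemma 4.1, $\Phi_4\le8X^4$, and $\sum_{j\ge6}\Phi_j|\rho|^j\le8(X\rho)^6$ when $|\rho|\le1/X$. The range $|\rho|>1/X$ is negligible. By (2),

$$\|f-f_0\|^2_{L^2(\Gamma)}=O\Big(\frac{X^4}{m^2W}+\frac{X^6}{W^3}\Big)=O\Big(\frac1{L\ln^2n}\Big).$$

Both $\Gamma$ and $f_0\Gamma$ are rotation invariant, so $F(Y)$ is uniform under each of them. Hence $\phi-1=\mathbb E_\Gamma[f-f_0\mid F]$, and Jensen's inequality completes the proof. □

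### 4.2 What the sample reveals about the pattern

A matrix $K\in\mathbb R^{W\times W}$ is a *test* if

$$\|K\|\le1,\qquad\|K\|_F^2\le L,\qquad K^\top\mathbf e=0 .$$

For example, the projector onto a subspace of $\mathbf e^\perp$ of dimension at most $L$ is a test. A test *detects* $z$ if at least one of the following inequalities fails:

$$\big\|K^\top|z|\big\|\le\frac\alpha{10},\qquad \big|\,|z|^\top Kz\,\big|\le\alpha\sqrt{X/m}. \tag{15}$$

**Theorem 4.3** *Let $Y$ be the sample of a random pattern $z$. Let $K$ be a test determined by $Y$ and by randomness independent of $(z,Y)$. Then $K$ detects $z$ with negligible probability.*

*Proof* By conditioning, we may assume that $K$ is a function of $Y$. Steps 1–3 prove the first inequality of (15), and Step 4 proves the second.

Write $z=z'+z''$, where $z'$ is supported on the first $m/2$ groups and $z''$ on the others. The vector $\mathbb E|z|$ is a multiple of $\mathbf e$. By symmetry between the halves, the first inequality follows once we show that

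$$\big\|K^\top(|z'|-\mathbb E|z'|)\big\|\le\alpha/20\qquad\text{w.o.p.} \tag{16}$$

*Step 1: removing the second half.* Let $Y'$ and $Y''$ be the corresponding blocks of rows, and put $D=\xi-Y^\top z'$. Given $z$, the block $Y'$ has $\Gamma$-density proportional to $\exp(-\|D\|^2)$, with a constant that does not depend on $z$. In particular, $z''$ is independent of $(z',Y')$.

The vector $D$ is normal with mean $\xi/2$ and covariance $I/4$. Thus $2\|D\|^2\le X$ w.o.p. Given $(z',Y')$, the block $Y''$ is the $\sqrt2D$-sample of the unit pattern $\sqrt2z''$. By Lemmas 4.1 and A.1, its $\Gamma$-density has second moment at most $8$ whenever $2\|D\|^2\le X$.

By (23), it suffices to prove (16) after replacing $Y''$ by an independent standard Gaussian matrix. This replacement leaves the law of $(z',Y')$ unchanged.

*Step 2: the conditional law of one group.* Let $z^{(g)}$ be the part of $z'$ in group $g\le m/2$. Put $\check z=z'-z^{(g)}$ and $D_g=\xi-Y^\top\check z$. Let $\mathcal G_g$ be the event that every row $y_i$ of $Y$ in group $g$ satisfies

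$$\|y_i\|^2\le X,\qquad |y_i^\top D_g|\le\sqrt X\ln n .$$

This event is determined by $(Y',\check z)$.

To estimate its probability, fix $z$ and use (10). Let $G_i$ be the rows of $G$, and put $d=\xi-G^\top z$. Then

$$y_i=G_i+z_id,\qquad D_g=\xi-G^\top\check z-\|\check z\|^2d=D^0+\|\check z\|^2z_iG_i,$$

where $D^0$ is independent of $G_i$. W.o.p. we have $\|G_i\|^2\le2L$ and $\|d\|,\|D^0\|\le2\sqrt X$. Then $\|y_i\|^2\le X$ and $y_i^\top D_g=G_i^\top D^0+O(X/\sqrt m)$. Given $D^0$, the first term is normal with standard deviation $\|D^0\|$. The second term is $o(\sqrt X)$. Hence $\mathcal G_g$ holds w.o.p.

Given $(Y,\check z)$, the density of $z^{(g)}$ with respect to its original law is proportional to

$$\exp\big(2D_g^\top x-\|x\|^2\big),\qquad x=Y^\top z^{(g)}.$$

The original law is symmetric. To find the law of $|z^{(g)}|$, we may therefore replace this expression by $\cosh(2D_g^\top x)\exp(-\|x\|^2)$. On $\mathcal G_g$, every possible value of $z^{(g)}$ satisfies $(D_g^\top x)^2\le2X\ln^2n/m$ and $\|x\|^2\le2X/m$. So on $\mathcal G_g$ the conditional density of $|z^{(g)}|$ lies in $[1-\delta,1+\delta]$, where

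$$\delta=O(X\ln^2n/m).$$

*Step 3: a martingale.* Let $\mathcal F_g$ be generated by $Y,z^{(1)},\dots,z^{(g)}$. By Markov's inequality, w.o.p.

$$\Pr(\mathcal G_g\text{ fails}\mid\mathcal F_{g-1})\le n^{-2}\qquad\text{for all }g. \tag{17}$$

Under (17), the law of $|z^{(g)}|$ given $\mathcal F_{g-1}$ is a mixture. One component has density in $[1-\delta,1+\delta]$, and the other has weight at most $n^{-2}$.

The groups have disjoint supports, and $\|\mathbb E|z|\|\le\Lambda^{-1/2}$. Therefore

$$\Big\|\sum_g\mathbb E\big[|z^{(g)}|\,\big|\,\mathcal F_{g-1}\big]-\mathbb E|z'|\Big\|\le\frac\delta{\sqrt\Lambda}+O(n^{-1})=o(\alpha). \tag{18}$$

Each $z^{(g)}$ has at most two nonzero entries, and $\mathbb Ez_i^2=1/W$. Hence

$$\sum_g\mathbb E\Big[\big\|K^\top|z^{(g)}|\big\|^2\,\Big|\,\mathcal F_{g-1}\Big]\le\frac{2(1+\delta)\|K\|_F^2}{W}+n^{-2}\le\frac1m .$$

Consider the martingale with increments $K^\top\big(|z^{(g)}|-\mathbb E[|z^{(g)}|\mid\mathcal F_{g-1}]\big)$, stopped before the first $g$ that violates (17). Its increments have norm at most $2/\sqrt m$. By Theorem A.2 and (2), its final norm exceeds $\alpha/25$ with probability $\exp(-\Omega(\ln^{3/2}n))$. Together with (18), this proves (16).

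*Step 4: the signs.* We return to the original law of $(z,Y)$. Divide each quadrant of the circle into $n^2$ equal arcs. Let $\bar z$ be obtained from $z$ by moving every angle to the midpoint of its arc. Then $\|z-\bar z\|\le n^{-2}$. Given $|\bar z|$, the signs of the nonzero entries of $\bar z$ are independent and uniform.

Take two conditionally independent patterns with the same $\bar z$. Their scalar product $\rho$ is positive, and $1-\rho=\frac1m\sum_g(1-\cos\Delta_g)$ with $\mathbb E(1-\cos\Delta_g)^{-1/4}=O(n)$. By (14),

$$\mathbb E\Phi(\rho)\le\exp(X)\,O(n)^{4r}\le\exp(2X).$$

By Lemma A.1, the law of $(\bar z,Y)$ has a density with second moment at most $\exp(2X)$ with respect to the product of the law of $\bar z$ and $\Gamma$.

Under the product law, condition on $Y$ and $|\bar z|$. Hoeffding's inequality shows that

$$\big|\,|\bar z|^\top K\bar z\,\big|\le\sqrt{6X/m}\;\big\|K^\top|\bar z|\big\|$$

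fails with probability at most $2\exp(-3X)$. By (23), it holds w.o.p. under the true law. With the first inequality of (15), we conclude that w.o.p.

$$\big|\,|z|^\top Kz\,\big|\le\sqrt{6X/m}\,\Big(\frac\alpha{10}+n^{-2}\Big)+2n^{-2}\le\alpha\sqrt{X/m}. \qquad\square$$

## 5 Derivation of the lower bound

We return to a strategy that makes $k$ passes. First we transfer Theorem 4.3 to its transcript. The difficulty is that all links after layer $t$ may leak information about $z_t$. Lemma 4.2 ii) allows us to remove all of them at once.

**Lemma 5.1** *Let $2\le t\le L-1$, and fix the moment just before a given call. Let $K$ be a test determined by the transcript at this moment. Let $\mathcal A$ be the event that, at this moment, the links $t-1,\dots,L-1$ have overlap at most $\alpha$. Then the probability that $\mathcal A$ holds and $K$ detects $z_t$ is negligible.*

*Proof* We replace each link $i\ge t-1$ by a simulator that holds a $W\times(k+1)$ frame $F_{i+1}$. On receiving its $j$-th new direction $x_j$, the simulator chooses, by a fixed rule, a unit vector $c_j\in\mathbb R^{k+1}$ with

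$$c_j\perp c_1,\dots,c_{j-1},\qquad \alpha\,\mathbf e_1^\top c_j=\eta_i^\top x_j . \tag{19}$$

It uses $F_{i+1}c_j$ as the image of $x_j$.

The choice (19) is possible as long as the overlap stays at most $\alpha$. Indeed, the orthogonal complement of $c_1,\dots,c_{j-1}$ has dimension at least two. The projection of $\alpha\mathbf e_1$ onto it has squared length $\alpha^2-\sum_{l<j}(\eta_i^\top x_l)^2$, which is then at least $(\eta_i^\top x_j)^2$. Once the overlap exceeds $\alpha$, the simulator keeps only the first condition of (19).

Suppose that, given the patterns, the frames are independent and $F_{i+1}$ is uniform subject to $F_{i+1}^\top z_{i+1}=\alpha\mathbf e_1$. Under (19), the simulated image is conditionally uniform on the set (9). Hence the joint laws of the patterns and the transcript in the real and in the simulated process agree on $\mathcal A$. By Lemma 4.2 i), we make only a negligible error by taking $F_i=F(Y_i)$, where $Y_i$ is a sample of $z_i$. The pairs $(z_i,Y_i)$, $i\ge t$, are independent.

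It remains to show that $K$ detects $z_t$ with negligible probability in this simulated process. For every $i>t$, change the law of $(z_i,F_i)$ as follows: make $F_i$ uniform, and keep the conditional law of $z_i$ given $F_i$. The old law has density $\prod_{i>t}\phi(F_i)$ with respect to the new one. By Lemma 4.2 ii), the second moment of this density is at most $(1+1/L)^L\le3$. By (23), it suffices to consider the new law.

The pattern $z_L$ is not used by the process. The frame $F_L$ is uniform and independent of everything else that is used. So, whatever the vectors $c_j$ are, each new output of link $L-1$ is uniform among the unit vectors orthogonal to its earlier outputs. We may therefore replace this link by an independent uniform orthogonal matrix. This does not change the joint law of the transcript and the other objects in use.

After this replacement $z_{L-1}$ is not used, and the argument can be repeated for the links $L-2,\dots,t$. In the end, the transcript is a function of $Y_t$ and of randomness independent of $(z_t,Y_t)$. Theorem 4.3 applies. □

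Within one pass, a strong signal may enter a layer and travel on through the affine maps. We show that it dies out after a few layers.

Consider a call of link $t$ with new direction $x$, and put $\eta^\perp=P_{V_t}^\perp\eta_t$, with $V_t$ taken before the call. The *slope* $s_t$ of the call is the cotangent of the angle between the lines $\mathbb Rx$ and $\mathbb R\eta^\perp$. If there is no new direction, we put $s_t=0$. The call increases the overlap by at most $s_t$. All inputs are orthogonal to $\mathbf e$, while by (3) the component of $\eta^\perp$ along $\mathbf e$ has length at least $\sqrt{m/W}$. Hence we always have

$$s_t\le\sqrt{2\Lambda}. \tag{20}$$

**Lemma 5.2** *Fix a pass and $2\le t\le L-1$. Let $\mathcal A$ be the event that, just before the call of link $t-1$ in this pass, the links $t-1,\dots,L-1$ have overlap at most $\alpha$. Except on an event of negligible probability, $\mathcal A$ implies*

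$$s_t\le\frac\alpha5+n^{-1/21}s_{t-1}.$$

*Proof* Write $z=z_t$ and $\eta=\eta_t$. Let $\mathcal Y$ be the span of the earlier outputs of link $t-1$, and let $y$ be the image of its new direction. By (4) and (9),

$$y=\gamma\,(\kappa P_{\mathcal Y}^\perp z+\omega),\qquad |\kappa|=\frac{s_{t-1}}{\|P^\perp_{\mathcal Y}z\|}.$$

Here $\gamma>0$ and $\kappa$ are determined by the patterns and the transcript before the call. The vector $\omega$ is conditionally uniform on the unit sphere of $\mathcal H=(\mathcal Y+\mathbb Rz)^\perp$. On $\mathcal A$ we have $\|P_{\mathcal Y}z\|\le\alpha$, so $|\kappa|\le2s_{t-1}$.

The component of the next input of link $t$ orthogonal to $V_t$ has the form

$$w=\bar w+Ay=\bar w+\gamma A(\kappa z+\omega).$$

The vector $\bar w$ and the matrix $A=AP_{\mathcal Y}^\perp$ are determined by the transcript before the call of link $t-1$. Both $\bar w$ and the range of $A$ lie in $\mathbf e^\perp$. If link $t-1$ has no new direction, we take $A=0$.

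Let $\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of $A$, and put

$$\tau^2=\sum_i\min\{\lambda_i,\lambda_L\}^2\ \ge\ L\lambda_L^2 .$$

Let $E$ be spanned by $\bar w$ and by the left singular vectors belonging to the nonzero values among $\lambda_1,\dots,\lambda_{L-1}$. Put $K=\sqrt L\,P_E^\perp A/\tau$. If $\tau=0$, then $P_E^\perp A=0$ and we put $K=0$.

Both $P_E$ and $K$ are tests. By Lemma 5.1, we may assume that on $\mathcal A$ neither detects $z$. Since $\dim\mathcal H\ge W/2$, we also have $|\eta^\top K\omega|\le\|K^\top\eta\|\ln n/\sqrt W$ w.o.p. Splitting $w$ along $E$ and $E^\perp$ gives

$$|\eta^\top w|\le\frac\alpha{10}\|w\|+\frac{\gamma\tau}{\sqrt L}\Big(2s_{t-1}\,\alpha\sqrt{\frac Xm}+\frac{\alpha\ln n}{\sqrt W}\Big). \tag{21}$$

Next we bound from below the distance $d$ of $w$ from the line $\mathbb R\eta^\perp$. Let $\Pi$ be the projector onto the orthogonal complement of $\bar w$, $Az$ and $\eta^\perp$. Then $d\ge\|\Pi w\|=\gamma\|B\omega\|$, where $B=\Pi AP_{\mathcal H}$.

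The matrix $A-B$ has rank at most four, so the $i$-th singular value of $B$ is at least $\lambda_{i+4}$. Write $\omega=g/\|g\|$ with $g$ standard Gaussian in $\mathcal H$. In a basis of right singular vectors of $B$,

$$\|Bg\|^2\ge\sum_i\min\{\lambda_{i+4},\lambda_L\}^2g_i^2 .$$

The coefficients are at most $\tau^2/L$, and their sum is at least $(1-4/L)\tau^2$. By Theorem A.3, w.o.p. $\|Bg\|^2\ge\tau^2/2$ and $\|g\|^2\le2W$. Thus

$$\gamma\tau\le2d\sqrt W. \tag{22}$$

If $w=0$, then $s_t=0$. Otherwise $d>0$, $|\eta^\top w|=\|\eta^\perp\|s_td$ and $\|w\|\le(1+s_t)d$. Substituting (22) into (21) and dividing by $d$, we obtain

$$\Big(\|\eta^\perp\|-\frac\alpha{10}\Big)s_t\le\frac\alpha{10}+\frac{2X}{\sqrt{Lm}}\,s_{t-1}+\frac{2\alpha\ln n}{\sqrt L}.$$

On $\mathcal A$ we have $\|\eta^\perp\|^2\ge1-\alpha^2$. By (2), $X/\sqrt{Lm}=O(n^{-1/20})$. The claim follows. □

We can now prove the main result.

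**Theorem 5.3** *Let $M$ be the random monotone matrix (6), and let $q=\mathbf e-M\mathbf e$. Consider any randomized Newton algorithm that solves at most*

$$\frac{n^{3/10}}{25\ln^2n}$$

*systems (1). Then its output halves the gap with negligible probability. That is, for every $C$ there is an $n_0$, independent of the algorithm, such that this probability is at most $n^{-C}$ for all $n\ge n_0$.*

*Proof* The vector $q$ can be obtained from one additional Newton system. By Lemma 3.3, we can run the algorithm with two passes per system. If its output is $(u,v)$, we make one more pass, with the inputs $P(u+v)_t$. The total number of passes is at most $2L/25+O(1)\le k$.

We claim that w.o.p. the following holds for every $j\le k$:

> after $j$ passes, all links $t>9j$ have overlap at most $\alpha/10$.

The claim is true for $j=0$. Assume it for $j-1$, put $t_0=9(j-1)$, and consider pass $j$.

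The event $\mathcal A$ of Lemma 5.2 holds for $t=t_0+2,\dots,t_0+9$, because the links $t-1,\dots,L-1$ have not yet been called in this pass at the moment in question. We start from (20) and apply the lemma eight times. Since $\alpha=n^{-1/5+o(1)}$ and $\sqrt\Lambda=n^{3/20+o(1)}$,

$$s_{t_0+9}\le(1+o(1))\frac\alpha5+n^{-8/21}\sqrt{2\Lambda}\le\frac\alpha4 .$$

Hence the overlap of link $t_0+9$ is still at most $\alpha$ after its call.

Now take $t=t_0+10,\dots,L-1$ in turn. Just before the call of link $t$, the links $t-1,\dots,L-1$ have overlap at most $\alpha$. The projector onto the span of $V_t$ and the pending input is a test determined by the transcript. By Lemma 5.1, the overlap of link $t$ after the call is at most $\alpha/10$.

The induction excludes $O(L^2)$ events of negligible probability, so the claim is proved.

Since $9k<L-1$, the final overlap of link $L-1$ is at most $\alpha/10$ w.o.p. If $(u,v)$ halves the gap, Lemma 3.2 shows that this overlap exceeds $1/15$. As $\alpha\to0$, the theorem follows. □

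The bound carries over to the weighted problem with the stopping rule $\|uv-p\|\le\varepsilon$ of [6]. It holds even for strictly positive weights such as $p=\mathbf e/3$.

**Corollary 5.4** *Let $p\in\mathbb R^n_+$ have $\nu$ entries not exceeding $1/3$, where $\nu$ is sufficiently large, and let $\varepsilon\le\sqrt\nu/6$. Suppose that, for every monotone $M$ with $q=\mathbf e-M\mathbf e$, a randomized Newton algorithm returns with probability at least $1/2$ a feasible pair with $\|uv-p\|\le\varepsilon$. Then, for some monotone $M$, its expected number of Newton systems is $\Omega(\nu^{3/10}/\ln^2\nu)$.*

*Proof* Use the matrix (6) of order $\nu$ on those $\nu$ coordinates, and the identity matrix on the others. Every system (1) splits accordingly. On the hard block, a successful output has gap at most $\nu/3+\varepsilon\sqrt\nu\le\nu/2$. Apply Theorem 5.3 to the algorithm truncated after $\nu^{3/10}/(25\ln^2\nu)$ systems. It follows that more systems are used with probability at least $1/2-o(1)$. Averaging over $M$ gives the claim. □

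**Remark 5.1** For the distribution (6), Theorem 5.3 is sharp up to a factor $O(\ln n)$. One system (1) with $a=b=\mathbf e$ computes a product with $R$. The Peaceman–Rachford iteration [12]

$$\zeta^{(0)}=0,\qquad \zeta^{(j+1)}=R\big(|\zeta^{(j)}|-2\mathbf e\big)$$

is a contraction with factor $\vartheta$. The positive and negative parts of $\zeta^{(j)}$ form a complementary pair $(u,v)$ with

$$\|Mu+q-v\|=\big\|(I+R)^{-1}(\zeta^{(j)}-\zeta^{(j+1)})\big\|\le200L\sqrt n\,\vartheta^{\,j}.$$

So $O(L\ln n)$ systems suffice to halve the gap in the sense of Definition 2.2.

## 6 Conclusion

We have shown that the freedom to choose targets cannot remove the polynomial dependence on the dimension for monotone weighted LCPs. If the matrix is accessed only through the primal-dual Newton systems (1), then $\Omega(n^{3/10}/\ln^2n)$ systems are needed in the worst case to halve the gap. This holds for every target strategy, with randomization and unlimited auxiliary computation.

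The worst-case complexity in this model therefore lies between $n^{3/10-o(1)}$ and $O(\sqrt n)$, and its exact exponent remains open. In our proof the exponent is limited by Lemma 4.2 ii), where the losses of all later layers are added. Two further problems are to admit systems containing $M^\top$ and to treat skew-symmetric matrices, and hence LP. Both require a replacement for the layer-by-layer solution in Lemma 3.3. The dependence on the accuracy is also not addressed here.

## Appendix: Gaussian densities and some useful inequalities

If a probability measure $\mathsf P$ has density $f$ with respect to a probability measure $\mathsf Q$, then the Cauchy–Schwarz inequality gives, for every event $\mathcal E$,

$$\mathsf P(\mathcal E)^2\le\mathsf Q(\mathcal E)\int f^2\,d\mathsf Q . \tag{23}$$

**Lemma A.1** *Fix $\xi\in\mathbb R^r$. The coefficients $\Phi_j$ in (11) are nonnegative. Let $z$ be a random unit vector such that $\mathbb E\Phi(|z^\top\tilde z|)<\infty$ for an independent copy $\tilde z$. Then the $\xi$-sample of $z$ has a density $f\in L^2(\Gamma)$. If $z'$ is another such vector, independent of $z$, with sample density $f'$ and with $\mathbb E\Phi(|z^\top z'|)<\infty$, then*

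$$\langle f,f'\rangle_{L^2(\Gamma)}=\mathbb E\Phi(z^\top z').$$

*Proof* Let $H_J$ be the orthonormal Hermite polynomials on $\mathbb R^r$, indexed by multi-indices $J$. By Mehler's formula, for $|s|<1$ the function $\sum_J s^{|J|}H_J(\xi)H_J(x)$ is the density of $\mathcal N(s\xi,(1-s^2)I)$ with respect to $\mathcal N(0,I)$. Its value at $x=\xi$ is $\Phi(s)$. Hence $\Phi_j=\sum_{|J|=j}H_J(\xi)^2\ge0$.

Let $Y$ be the sample, and let $G'$ be an independent standard Gaussian matrix. Then $sY+\sqrt{1-s^2}\,G'$ has the $\Gamma$-density

$$f_s(Z)=\mathbb E_z\sum_J s^{|J|}H_J(\xi)H_J(Z^\top z).$$

The integral $\int H_J(Z^\top z)H_{J'}(Z^\top z')\,d\Gamma$ equals $(z^\top z')^{|J|}$ if $J=J'$, and zero otherwise. Therefore $\langle f_s,f'_{s'}\rangle=\mathbb E\Phi(ss'z^\top z')$. Taking $z'=\tilde z$, dominated convergence shows that $f_s$ converges in $L^2(\Gamma)$ as $s\uparrow1$. The limit is the density of $Y$. The formula follows by the same passage to the limit. □

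**Theorem A.2** (a consequence of [16, Theorem 3.4]) *Let $S$ be the sum of finitely many martingale differences in a Euclidean space. Suppose that almost surely their norms are at most $c$, and the sum of their conditional second moments is at most $V$. Then, for $s>0$,*

$$\Pr(\|S\|\ge s)\le2\exp\Big(-\frac{s^2}{2V+2cs/3}\Big).$$

**Theorem A.3** ([10], Lemma 1) *Let $g_i$ be independent standard normal variables, let $\theta\ge0$ be a nonzero vector, and put $Z=\sum_i\theta_i(g_i^2-1)$. For $x>0$, each of the events*

$$Z\le-2\|\theta\|\sqrt x,\qquad Z\ge2\|\theta\|\sqrt x+2\|\theta\|_\infty x$$

*has probability at most $\exp(-x)$.*

We also use two classical bounds for a fixed unit vector $x$. If $\omega$ has independent uniform $\pm1$ entries, then $\Pr(|x^\top\omega|>s)\le2\exp(-s^2/2)$, which is Hoeffding's inequality. If $\omega$ is uniform on the unit sphere of $\mathbb R^d$, then $\Pr(|x^\top\omega|>s)\le2\exp(-ds^2/2)$.

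## References

1. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. In: Proceedings of STOC (2022)
2. Braverman, M., Hazan, E., Simchowitz, M., Woodworth, B.: The gradient complexity of linear regression. In: Proceedings of COLT (2020)
3. Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S.: Query lower bounds for log-concave sampling. In: Proceedings of FOCS (2023)
4. Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Math. Program. **113**, 1–14 (2008)
5. Diakonikolas, I., Kane, D.M., Stewart, A.: Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In: Proceedings of FOCS (2017)
6. E.-Nagy, M., Illés, T., Nesterov, Yu., Rigó, P.R.: Parabolic target-space interior-point algorithm for monotone weighted linear complementarity problem. Math. Program. (2025). https://doi.org/10.1007/s10107-025-02260-x
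7. E.-Nagy, M., Illés, T., Nesterov, Yu., Rigó, P.R.: Interior-point algorithms for monotone linear complementarity problem based on different predictor directions. arXiv:2507.22185 (2025)
8. Jansen, B., Roos, C., Terlaky, T., Vial, J.-Ph.: Primal-dual target-following algorithms for linear programming. Ann. Oper. Res. **62**, 197–231 (1996)
9. Kojima, M., Mizuno, S., Yoshise, A.: A polynomial-time algorithm for a class of linear complementarity problems. Math. Program. **44**, 1–26 (1989)
10. Laurent, B., Massart, P.: Adaptive estimation of a quadratic functional by model selection. Ann. Statist. **28**, 1302–1338 (2000)
11. Lee, Y.T., Sidford, A.: Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033 (2019)
12. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
13. Mut, M., Terlaky, T.: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes. Optimization Online (2014)
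14. Nemirovski, A.: On parallel complexity of nonsmooth convex optimization. J. Complexity **10**, 451–463 (1994)
15. Nesterov, Yu.: Parabolic target space and primal-dual interior-point methods. Discrete Appl. Math. **156**, 2079–2100 (2008)
16. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679–1706 (1994)
17. Potra, F.A.: Weighted complementarity problems – a new paradigm for computing equilibria. SIAM J. Optim. **22**, 1634–1654 (2012)
18. Shamir, O.: A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874 (2026)
19. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Proceedings of STOC (2018)
20. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. **62**, 233–252 (1996)
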